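# Exactness and Failure of the Belavkin–Staszewski Clock in Quantum Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

In trajectory-resolved quantum diffusion, the source information that survives a forward step is at least the Belavkin–Staszewski (BS) information of the noisy density operators. Qian and Qian showed that this envelope is reachable for binary qubit ensembles and unreachable for depolarized pairs of nonorthogonal pure states in dimension $d\ge3$. We classify the cases of exactness and bound the loss in the others. For any number of labels and arbitrary mixed states, an ensemble has a trajectory that reaches the envelope under depolarization if and only if its states commute or are mixtures of the same two pure states. We prove an explicit lower bound on the gap, quadratic in the commutators and of order $a^4(1-a)$ in the retention $a$, and show that these orders are sharp. Among all channels on a system of dimension $d\ge3$, the envelope is always reachable from BS-optimal trajectories only for unitaries and for measure-and-prepare channels with linearly independent pure outputs. Every other channel has a strict gap for almost every pair of states. Finally, the gap can approach the full label entropy already for two qutrit states. A $T$-step schedule computed from density operators can therefore miss the minimax reverse burden by a factor arbitrarily close to $T$.

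## 1 Introduction

An information-based diffusion schedule needs a clock that measures how much is still known about the source. In a quantum model that records a pure state at each step, there are two candidates. The first uses only the density operators of the ensemble $\mathcal E=\{p_x,\rho_x\}$:

$$
B(\mathcal E)=\sum_xp_xD_{\rm BS}(\rho_x\|\sigma),\qquad \sigma=\sum_xp_x\rho_x .
$$

The second, introduced by Qian and Qian (2026), is the least information $V_\xi(a)$ that can be reached from the current trajectory $\xi$ by a depolarizing step of retention $a$, without consulting the label. The first has a closed form, but it is the second that governs realizable schedules. They satisfy $B(\mathcal E_a)\le V_\xi(a)$, where $\mathcal E_a$ is the depolarized ensemble.

The static–dynamic characterization of Qian and Qian compares the two clocks in three cases. They agree along the optimal trajectory of a binary qubit ensemble, and along the eigenbasis trajectory of a commuting ensemble. They differ for $d\ge3$ on the optimal trajectories of

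$$
\rho_x=\lambda|\chi_x\rangle\langle\chi_x|+(1-\lambda)\frac{\mathbb I}{d},\qquad x\in\{0,1\},\quad 0<\lambda<1,\quad 0<\eta:=|\langle\chi_0|\chi_1\rangle|<1. \tag{1}
$$

The pairs (1) form a set of measure zero. The proof of separation relies on a subspace where the two states coincide, and it gives no estimate of the gap.

We remove these restrictions by writing the gap as a sum of squares and bounding it on each branch of the trajectory. For every ensemble and every trajectory representing it, the result is

$$
V_\xi(a)-B(\mathcal E_a)\ \ge\ \frac{4\kappa(\sigma)}{3d^2}\,a^4(1-a)\sum_xp_x\big\|[\rho_x,\sigma]\big\|_2^2, \tag{2}
$$

where $\kappa(\sigma)$ is the sum of all eigenvalues of $\sigma$ except the two largest. The branchwise estimate also applies to arbitrary channels. It shows that the separation occurs for all noise outside two explicit classes.

**Contributions.**

- **Classification of exactness.** We determine all ensembles, and all BS-optimal trajectories, on which the clocks agree under depolarization (Theorem 6). We also determine all channels on $\mathbb C^d$, $d\ge3$, for which they agree on every BS-optimal trajectory (Theorem 7).
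- **Quantitative separation with sharp orders.** We prove (2) and show that its exponents in $a$, $1-a$, $\kappa$ and the commutator are optimal (Theorems 5 and 8).
- **Worst-case failure of density-level scheduling.** For $n$ labels and $d\ge2n-1$, the supremum of the gap over BS-optimal trajectories is the entire label entropy. A schedule that equalizes $B$ can then leave almost all of the reverse burden in its last step (Theorem 9 and Corollary 10).

## 2 Related work

Stepwise generative models for quantum states were developed by Zhang et al. (2024) and, with depolarizing forward noise, by Kwun et al. (2025). Qian et al. (2026) calibrate such a process by Holevo information. The trajectory model, the value $V_\xi$ and the equal-burden schedule are due to Qian and Qian (2026), whose Theorems 11 and 12 are the results strengthened here. The physical interpretation of the model rests on the classification of ensemble decompositions (Hughston et al., 1993) and is related to physically realizable ensembles (Wiseman and Vaccaro, 2001).

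The static theory goes back to Matsumoto (2005, 2010, 2013). He identified the least Fisher information of a classical preparation with the right logarithmic derivative (RLD) information, identified the least relative entropy with the divergence of Belavkin and Staszewski (1982), and described the optimal preparations. De Keijzer et al. (2025) treat general measures on pure states and their evolution under unravelings. Our Proposition 2 is Matsumoto's RLD inequality, integrated along a segment with its remainder retained. Equality conditions and remainders for BS data processing (Hiai and Mosonyi, 2017; Bluhm and Capel, 2020) concern the decrease of $B$ itself, whereas we study the part of that decrease which a trajectory cannot realize. Our channel classification uses the theorem of Choi, Jafarian and Radjavi (1987) on linear commutativity preservers. Commutativity-preserving channels also arise in the study of local creation of quantum discord (Guo and Hou, 2013).

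## 3 Trajectory model and realization gap

We work on $\mathbb C^d$ with $d\ge2$. Logarithms are natural, $\|\cdot\|_2$ is the Hilbert–Schmidt norm, and inverses are taken on supports. The BS divergence is $D_{\rm BS}(\rho\|\sigma)=\operatorname{Tr}[\sigma A\log A]$, where $A=\sigma^{-1/2}\rho\sigma^{-1/2}$.

The label $X$ takes finitely many values with probabilities $p_x>0$. A *trajectory* $\xi$ representing $\mathcal E$ consists of distinct pure states $P_k=|\psi_k\rangle\langle\psi_k|$, called atoms, and a record $K$ with conditional law $q(k|x)$, such that

$$
\rho_x=\sum_{k=1}^mq(k|x)P_k,\qquad \pi_k:=\sum_xp_xq(k|x)>0 .
$$

Write $J=I(X{:}K)$ and $\Delta_x=\rho_x-\sigma$. The trajectory is *BS-optimal* if $J=B(\mathcal E)$.

A *refinement* of a channel $\Phi$ assigns to each $k$ a probability measure $\nu_k$ on pure states with barycenter $R_k:=\Phi(P_k)$. The next record is $K'\sim\nu_K$, so that $X\to K\to K'$ is a Markov chain.

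**Definition 1 (Realization gap).** Let $V_\xi(\Phi)$ be the infimum of $I(X{:}K')$ over all refinements, and set

$$
G_\xi(\Phi):=V_\xi(\Phi)-B\big(\{p_x,\Phi(\rho_x)\}\big).
$$

We call $\xi$ *exact* for $\Phi$ if $G_\xi(\Phi)=0$.

For the depolarizing channel

$$
\mathcal D_a(Z)=aZ+b\operatorname{Tr}(Z)\,\mathbb I,\qquad b:=\frac{1-a}{d},
$$

we write $V_\xi(a)$ and $G_\xi(a)$. A binary ensemble always has a BS-optimal trajectory, so in the binary case the whole gap is caused by the reachability constraint.

## 4 A sum-of-squares formula for the gap

Let $\mu_x$ be probability measures on pure states with barycenters $\rho_x$, and let $\mu=\sum_xp_x\mu_x$. For $0\le u<1$ define

$$
\mu_{x,u}=(1-u)\mu+u\mu_x,\qquad s_{x,u}=\frac{\mathrm d(\mu_x-\mu)}{\mathrm d\mu_{x,u}},\qquad L_{x,u}=\Delta_x(\sigma+u\Delta_x)^{-1}.
$$

Here $s_{x,u}$ is a classical score, and $L_{x,u}$ is its generally non-Hermitian operator counterpart.

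**Proposition 2 (Gap identity).** If $Q\sim\mu_X$, then

$$
I(X{:}Q)-B(\mathcal E)=\sum_xp_x\int_0^1(1-u)\int\big\|(L_{x,u}-s_{x,u}(Q))Q\big\|_2^2\,\mu_{x,u}(\mathrm dQ)\,\mathrm du. \tag{3}
$$

The first two parts of the next lemma restate the known structure of optimal preparations (Matsumoto, 2013; Qian and Qian, 2026, Appendix D) in the form we need.

**Lemma 3 (BS-optimal trajectories).** Put $s_{xk}=q(k|x)/\pi_k-1$.

(i) The trajectory $\xi$ is BS-optimal if and only if $\Delta_x\sigma^{-1}\psi_k=s_{xk}\psi_k$ for all $x,k$.

(ii) If the vectors $\psi_k$ are linearly independent, then $\xi$ is BS-optimal.

(iii) If $m\le2$, then $\xi$ is exact for every channel.

By (i), a BS-optimal trajectory of two distinct qubit states has two atoms. Part (iii) thus extends qubit exactness from depolarization to all channels.

To use the constraint on each branch, set

$$
L'_{x,u}=\Phi(\Delta_x)\,\Phi(\sigma+u\Delta_x)^{-1},\qquad C_{x,u,k}=i\big(L'_{x,u}R_k-R_kL'^{\dagger}_{x,u}\big).
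$$

**Proposition 4 (Branchwise lower bound).** For every channel and every trajectory,

$$
G_\xi(\Phi)\ge\sum_{x,k}p_x\pi_k\int_0^1(1-u)^2\sup_{Y=Y^\dagger}\Big\{\operatorname{Tr}[YC_{x,u,k}]-\operatorname{Tr}[Y^2R_k]\Big\}\,\mathrm du. \tag{4}
$$

In particular, if $\xi$ is exact for $\Phi$, then

$$
\Phi(\Delta_x)\,\Phi(\sigma)^{-1}\,\Phi(P_k)\ \text{ is Hermitian for all }x,k. \tag{5}
$$

The supremum in (4) is the usual variational expression for one quarter of a symmetric logarithmic derivative Fisher information. The bound holds because the classical score is real, so it drops out when imaginary parts are taken. Appendix A proves the three statements of this section.

## 5 Classification of channel exactness

**Theorem 5 (Commutator bound).** For every ensemble on $\mathbb C^d$, every trajectory $\xi$ representing it, and every $0<a<1$,

$$
G_\xi(a)\ge\frac{4\kappa(\sigma)}{3d^2}\,a^4(1-a)\sum_xp_x\big\|[\rho_x,\sigma]\big\|_2^2 .
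$$

**Proof idea.** Choose $Y$ in (4) supported on $\psi_k^\perp$. There the branch output is a multiple of the identity, so (4) detects the compression of $i(L'-L'^\dagger)$ to $\psi_k^\perp$. These compressions cannot all be small when the atoms span at least three dimensions. Appendix B gives the proof.

For a binary prior $(p,1-p)$, the sum in Theorem 5 equals $p(1-p)\|[\rho_0,\rho_1]\|_2^2$. In the family (1), we have $\kappa=(d-2)(1-\lambda)/d$ and $\|[\rho_0,\rho_1]\|_2^2=2\lambda^4\eta^2(1-\eta^2)$. The strict inequality of Qian and Qian therefore becomes

$$
G_\xi(a)\ge\frac{8(d-2)}{3d^3}\,p(1-p)\,\eta^2(1-\eta^2)\,\lambda^4(1-\lambda)\,a^4(1-a). \tag{6}
$$

**Theorem 6 (Exact ensembles and trajectories).** Let $0<a<1$, with any dimension and any finite number of labels.

(i) An ensemble has a trajectory with $G_\xi(a)=0$ if and only if its states commute or are all mixtures of the same two pure states.

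(ii) A BS-optimal trajectory satisfies $G_\xi(a)=0$ if and only if $m\le2$ or $[\rho_x-\sigma,P_k]=0$ for all $x,k$.

Neither condition involves $a$. For qubits, (i) says that the Bloch vectors are collinear. For $d\ge3$ and a faithful average, it says that the states commute.

Commutativity of the states does not make every BS-optimal trajectory exact. For example, $\operatorname{diag}(\frac13,\frac23,0)$ and $\operatorname{diag}(0,0,1)$ have a BS-optimal trajectory with atoms $(e_1\pm\sqrt2e_2)/\sqrt3$ and $e_3$. By (ii), it has a strict gap. The proof of Theorem 6 is in Appendix C.

We next vary the channel. Call $\Phi$ *simplicial* if

$$
\Phi(Z)=\sum_j\operatorname{Tr}(F_jZ)\,|\phi_j\rangle\langle\phi_j|
$$

for a POVM $\{F_j\}$ and linearly independent unit vectors $\phi_j$.

**Theorem 7 (Exact channels).** Let $d\ge3$, and let $\Phi$ be a CPTP map from the $d\times d$ matrices to themselves.

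(i) If $\Phi$ is unitary or simplicial, then every BS-optimal trajectory is exact for $\Phi$.

(ii) Otherwise, fix any binary prior. Then Lebesgue-almost every pair $(\rho_0,\rho_1)$ has a unique BS-optimal trajectory $\xi$, up to relabeling of atoms, and $G_\xi(\Phi)>0$.

**Proof idea.** Condition (5) is analytic in the trajectory, so it holds either on a null set or identically. In the second case, orthonormal atoms show that a normalization of $\Phi$ preserves commutativity. Apart from maps with commutative range, such maps are multiples of a conjugation, possibly with transposition, plus a scalar term. Nonorthogonal atoms then exclude the scalar term. See Appendix D.

A simplicial channel has rank at most $d$ as a linear map, while a Lindblad evolution $e^{t\mathcal L}$ is invertible. Hence (ii) applies to every nonunitary $e^{t\mathcal L}$.

## 6 Size of the gap and consequences for scheduling

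For the family (1), let $S=\operatorname{span}\{\chi_0,\chi_1\}$. Its *standard trajectory* has two atoms in $S$ together with an orthonormal basis of $S^\perp$. It is BS-optimal by Lemma 3(ii).

**Theorem 8 (Sharp orders).** Let $d\ge3$ and fix a binary prior.

(i) For every noncommuting pair of faithful states and every BS-optimal trajectory $\xi$, there are constants $0<C_1\le C_2$ such that

$$
C_1a^4(1-a)\le G_\xi(a)\le C_2a^4(1-a)\qquad(0<a<1).
$$

(ii) Fix $0<a<1$ and take the standard trajectory of (1). Then $G_\xi(a)=\Theta(\eta^2)$ as $\eta\to0$ with $\lambda$ fixed, and $G_\xi(a)=\Theta(1-\lambda)$ as $\lambda\to1$ with $\eta$ fixed.

Thus the powers of $a$, $1-a$, $\kappa$ and the commutator in Theorem 5 cannot be lowered. The upper bounds for small $a$ and small $\eta$ come from one construction. It tilts the target atoms by random phases, and lets the phases depend on the branch while keeping them independent of the label (Appendix E).

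The one-step gaps in the qutrit experiments of Qian and Qian are below $2\times10^{-3}$ nats. In the same dimension, the gap can come arbitrarily close to its trivial upper bound $H(X)$.

**Theorem 9 (Maximal separation).** Fix a prior on $n\ge2$ labels, a dimension $d\ge2n-1$, and $\varepsilon>0$. There exist an ensemble of faithful states with a unique BS-optimal trajectory $\xi$, and a retention $0<a_0<1$, such that

$$
B(\mathcal E_a)\le\varepsilon\quad(0\le a\le a_0),\qquad V_\xi(a)\ge H(X)-\varepsilon\quad(a_0\le a\le1).
$$

For two equiprobable distinct states, the supremum of the gap over ensembles, BS-optimal trajectories and retentions is therefore $0$ when $d=2$, and $\log2$ for every $d\ge3$.

To translate this into scheduling, start from a BS-optimal trajectory with information $J_0>0$. A $T$-step *density-static schedule* uses cumulative retentions $1=\lambda_0>\dots>\lambda_T=0$ with

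$$
B(\mathcal E_{\lambda_t})=(1-t/T)J_0 .
$$

A *realization* of the schedule is any chain of refinements of its steps whose informations $J_t=I(X{:}K_t)$ end at $J_T=0$. The reverse burden of step $t$ is $c_t=J_{t-1}-J_t$. Every realization has $J_0/T\le\max_tc_t\le J_0$. Scheduling with $V_\xi$ attains the value $J_0/T$ (Qian and Qian, 2026, Corollary 6).

**Corollary 10 (Cost of density-static scheduling).**

(i) For each noncommuting pair of faithful states in dimension $d\ge3$, there is $\delta>0$ such that, for all $T\ge2$, every realization of a density-static schedule has $\max_tc_t\ge(1+\delta)J_0/T$.

(ii) For each $T\ge2$ and $\varepsilon>0$, there is an equiprobable pair of faithful qutrit states for which every such realization has $c_T\ge(1-\varepsilon)J_0$.

A finer time grid therefore does not remove the relative excess burden, and the worst-case ratio to the minimax value is $T$. Appendix F proves Theorem 9 and Corollary 10.

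## 7 Discussion and conclusion

Under depolarization, the BS clock is exact only when the record has at most two values or the ensemble is classical. For $d\ge3$, changing the noise does not restore exactness for generic pairs unless the channel is unitary or simplicial. For a fixed noncommuting faithful pair, the error has order $a^4(1-a)$, and over all pairs it can account for nearly all the source information.

We have not optimized the dimensional factor in Theorem 5. Theorem 7 concerns equal input and output dimensions, and larger output spaces allow further exact channels, such as isometries. With three or more labels, $B$ need not be attainable even statically, so the gap in Theorems 5 and 6 may include a static part. Comparing $V_\xi$ with the unconstrained minimum of $I(X{:}K')$ in that setting remains open.

## References

- V. P. Belavkin and P. Staszewski. C\*-algebraic generalization of relative entropy and entropy. *Ann. Inst. H. Poincaré A* 37:51–58, 1982.
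- A. Bluhm and Á. Capel. A strengthened data processing inequality for the Belavkin–Staszewski relative entropy. *Rev. Math. Phys.* 32:2050005, 2020.
- M. D. Choi, A. A. Jafarian, and H. Radjavi. Linear maps preserving commutativity. *Linear Algebra Appl.* 87:227–241, 1987.
- R. de Keijzer, M. Ruibal Ortigueira, O. Tse, L. Visser, and S. Kokkelmans. Strengthening the quantum data processing inequality for maximal $f$-divergences via unraveling. arXiv:2511.22976, 2025.
- Y. Guo and J. Hou. Necessary and sufficient conditions for the local creation of quantum discord. *J. Phys. A* 46:155301, 2013.
- F. Hiai and M. Mosonyi. Different quantum $f$-divergences and the reversibility of quantum operations. *Rev. Math. Phys.* 29:1750023, 2017.
- L. P. Hughston, R. Jozsa, and W. K. Wootters. A complete classification of quantum ensembles having a given density matrix. *Phys. Lett. A* 183:14–18, 1993.
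- G. Kwun, B. Zhang, and Q. Zhuang. Mixed-state quantum denoising diffusion probabilistic model. *Phys. Rev. A* 111:032610, 2025.
- K. Matsumoto. Reverse estimation theory, complementality between RLD and SLD, and monotone distances. arXiv:quant-ph/0511170, 2005.
- K. Matsumoto. Reverse test and characterization of quantum relative entropy. arXiv:1010.1030, 2010.
- K. Matsumoto. A new quantum version of $f$-divergence. arXiv:1311.4722, 2013.
- Q. Qian, J. Jin, S. Wang, and Y. Qian. Information-calibrated quantum diffusion: Aligning forward noise with reverse recoverability. arXiv:2608.14083, 2026.
- Q. Qian and Y. Qian. Channel-constrained information scheduling for quantum diffusion. arXiv:2609.26273, 2026.
- H. M. Wiseman and J. A. Vaccaro. Inequivalence of pure state ensembles for open quantum systems: The preferred ensembles are those that are physically realizable. *Phys. Rev. Lett.* 87:240402, 2001.
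- B. Zhang, P. Xu, X. Chen, and Q. Zhuang. Generative quantum machine learning via denoising diffusion probabilistic models. *Phys. Rev. Lett.* 132:100602, 2024.

## Appendix A. Proofs for the sum-of-squares formula

### A.1 Proof of Proposition 2

For $r\ge0$, Taylor's formula gives

$$
r\log r-(r-1)=\int_0^1(1-u)\frac{(r-1)^2}{1+u(r-1)}\,\mathrm du .
$$

Apply this to the bounded density $\mathrm d\mu_x/\mathrm d\mu$, and to the operator $\sigma^{-1/2}\rho_x\sigma^{-1/2}$ on $\operatorname{supp}\sigma$. The state $\sigma_u=\sigma+u\Delta_x$ has the same support as $\sigma$ for $u<1$. The linear terms average to zero, so

$$
D_{\rm KL}(\mu_x\|\mu)=\int_0^1(1-u)\int s_{x,u}^2\,\mathrm d\mu_{x,u}\,\mathrm du,\qquad
D_{\rm BS}(\rho_x\|\sigma)=\int_0^1(1-u)\operatorname{Tr}[\Delta_x^2\sigma_u^{-1}]\,\mathrm du .
$$

Abbreviate $L=L_{x,u}$ and $s=s_{x,u}$. Since $\int Q\,\mathrm d\mu_{x,u}=\sigma_u$ and $\int sQ\,\mathrm d\mu_{x,u}=\Delta_x$,

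$$
\begin{aligned}
\int\|(L-s)Q\|_2^2\,\mathrm d\mu_{x,u}
&=\operatorname{Tr}[\sigma_uL^\dagger L]-\operatorname{Tr}[\Delta_x(L+L^\dagger)]+\int s^2\,\mathrm d\mu_{x,u}\\
&=\int s^2\,\mathrm d\mu_{x,u}-\operatorname{Tr}[\Delta_x^2\sigma_u^{-1}].
\end{aligned}
$$

Integrating against $(1-u)\,\mathrm du$ and averaging over $x$ proves (3). ∎

### A.2 Proof of Lemma 3

(i) For a finite trajectory, the integrand of (3) is continuous in $u\in[0,1)$, and every atom has positive weight. If $J=B(\mathcal E)$, the integrand vanishes at $u=0$. This is the stated eigenvector equation.

Conversely, assume that equation and put $v=\sigma^{-1}\psi_k$. Then $\Delta_xv=s_{xk}\psi_k$ and $(\sigma+u\Delta_x)v=(1+us_{xk})\psi_k$. Therefore

$$
L_{x,u}\psi_k=\frac{s_{xk}}{1+us_{xk}}\psi_k=s_{x,u}(P_k)\psi_k ,
$$

and (3) vanishes.

(ii) Let $W$ have columns $\psi_k$, and let $W^+=(W^\dagger W)^{-1}W^\dagger$. Then

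$$
\sigma^{-1}=(W^+)^\dagger\operatorname{diag}(\pi_k)^{-1}W^+,\qquad \Delta_x=W\operatorname{diag}(\pi_ks_{xk})W^\dagger .
$$

Hence $\Delta_x\sigma^{-1}W=W\operatorname{diag}(s_{xk})$, and (i) applies.

(iii) For $m=1$ both clocks are zero. For $m=2$, let $R=R_1+R_2$. The two matrices $R^{-1/2}R_kR^{-1/2}$ sum to the identity on $\operatorname{supp}R$, so they share an orthonormal eigenbasis $\{e_j\}$ there. Both $R_k$ are then mixtures of the pure states along the linearly independent vectors $R^{1/2}e_j$. The output of this refinement is BS-optimal by (ii), and $G_\xi\ge0$ by (3). ∎

The construction in (iii), applied to $\rho_0,\rho_1$, gives every binary ensemble a trajectory with linearly independent atom vectors.

### A.3 Proof of Proposition 4

Fix a refinement and apply (3) to $\mu_x=\sum_kq(k|x)\nu_k$, whose barycenter is $\Phi(\rho_x)$. Fix $x,u,k$ and a Hermitian $Y$. Since $s(Q)\operatorname{Tr}[YQ]$ is real,

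$$
\begin{aligned}
\operatorname{Tr}[YC]&=-2\operatorname{Im}\operatorname{Tr}[YL'R_k]
=-2\operatorname{Im}\int\operatorname{Tr}\big[(YQ)^\dagger(L'-s)Q\big]\,\mathrm d\nu_k\\
&\le\operatorname{Tr}[Y^2R_k]+\int\|(L'-s)Q\|_2^2\,\mathrm d\nu_k .
\end{aligned}
$$

Insert this in (3), using $\mu_{x,u}\ge(1-u)\sum_k\pi_k\nu_k$. The resulting bound does not depend on the refinement, which proves (4).

Since $R_k\le\mathbb I$, the choice $Y=C/2$ shows that the supremum is at least $\|C_{x,u,k}\|_2^2/4$. This quantity is continuous in $u\in[0,1)$. Hence $G_\xi(\Phi)=0$ forces $C_{x,0,k}=0$, which is (5). ∎

## Appendix B. Proof of the commutator bound

**Lemma 11 (Compressions of a traceless matrix).** Let $\sigma=\sum_k\pi_kP_k$ and $P_k^\perp=\mathbb I-P_k$. Every traceless Hermitian matrix $H$ satisfies

$$
\sum_k\pi_k\|P_k^\perp HP_k^\perp\|_2^2\ge\frac{\kappa(\sigma)}{d}\|H\|_2^2 .
$$

*Proof.* We may assume $\kappa=\kappa(\sigma)>0$. Let $h_i$ be the eigenvalues of $H$, and let $r_i$ be the diagonal entries of $\sigma$ in a corresponding eigenbasis. Order the basis so that $r_1\ge r_2\ge\cdots$. Ky Fan's maximum principle gives $1-r_1-r_i\ge\kappa$ for $i\ge2$. In particular, $r_1<1$.

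For a pure state $P$,

$$
\|P^\perp HP^\perp\|_2^2=\operatorname{Tr}H^2-2\operatorname{Tr}[PH^2]+(\operatorname{Tr}[PH])^2 .
$$

By convexity of the square, the left side of the lemma is at least

$$
F:=\sum_i(1-2r_i)h_i^2+\Big(\sum_ir_ih_i\Big)^2 .
$$

We claim that $F\ge\kappa\sum_{i\ge2}h_i^2$. If $r_1\le1/2$, drop the term $i=1$ and the final square, and use $1-2r_i\ge1-r_1-r_i\ge\kappa$.

If $r_1>1/2$, put $w=\sum_{i\ge2}r_ih_i$. Minimize over $h_1$, and then use the Cauchy–Schwarz bound $w^2\le(1-r_1)\sum_{i\ge2}r_ih_i^2$:

$$
\begin{aligned}
F&=(1-r_1)^2h_1^2+2r_1h_1w+w^2+\sum_{i\ge2}(1-2r_i)h_i^2\\
&\ge\sum_{i\ge2}(1-2r_i)h_i^2-\frac{2r_1-1}{(1-r_1)^2}\,w^2
\ \ge\ \sum_{i\ge2}\frac{1-r_1-r_i}{1-r_1}\,h_i^2 .
\end{aligned}
$$

This proves the claim. Finally, $\operatorname{Tr}H=0$ gives $h_1^2\le(d-1)\sum_{i\ge2}h_i^2$, so $\sum_{i\ge2}h_i^2\ge\|H\|_2^2/d$. ∎

*Proof of Theorem 5.* Fix $x$ and $u$, and let $\tau=\mathcal D_a(\sigma+u\Delta_x)$, which is a faithful state. Then $L'=a\Delta_x\tau^{-1}$, and

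$$
H:=i(L'-L'^\dagger)=ia[\Delta_x,\tau^{-1}]=-ia^2\,\tau^{-1}[\rho_x,\sigma]\,\tau^{-1}
$$

is traceless and Hermitian. In an eigenbasis of $\tau$, the matrix $[\rho_x,\sigma]=a^{-1}[\Delta_x,\tau]$ has zero diagonal. The eigenvalues of $\tau$ satisfy $\tau_i\tau_j\le1/4$ for $i\ne j$. Therefore

$$
\|H\|_2\ge4a^2\|[\rho_x,\sigma]\|_2 . \tag{7}
$$

Put $H_k=P_k^\perp HP_k^\perp$ and take $Y=H_k/2$ in (4). Since $R_k=aP_k+b\mathbb I$ and $YP_k=P_kY=0$,

$$
\operatorname{Tr}[YC_{x,u,k}]-\operatorname{Tr}[Y^2R_k]=b\operatorname{Tr}[YH]-b\operatorname{Tr}[Y^2]=\frac b4\|H_k\|_2^2 .
$$

Lemma 11, inequality (7) and $\int_0^1(1-u)^2\,\mathrm du=1/3$ now give

$$
G_\xi(a)\ge\frac13\cdot\frac{1-a}{4d}\cdot\frac{\kappa(\sigma)}d\cdot16a^4\sum_xp_x\|[\rho_x,\sigma]\|_2^2 . \qquad∎
$$

## Appendix C. Exact ensembles and trajectories

We prove Theorem 6. Write $\sigma'=a\sigma+b\mathbb I$ and $L'_x=a\Delta_x\sigma'^{-1}$.

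### C.1 Exact trajectories with at least three atoms

Let $\xi$ be any trajectory with $m\ge3$ and $G_\xi(a)=0$. We show that

$$
\text{the states }\rho_x\text{ commute, and }[L'_x,P_k]=0\text{ for all }x,k. \tag{8}
$$

The atoms are distinct, so $\operatorname{rank}\sigma\ge2$.

Suppose first that $\operatorname{rank}\sigma\ge3$. Then $\kappa(\sigma)>0$, and Theorem 5 gives $[\rho_x,\sigma]=0$ for all $x$. Thus $L'_x$ is Hermitian, and (5) becomes $[L'_x,P_k]=0$. It follows that $L'_x$ commutes with every $\rho_y$. So does $\sigma'$, and hence so does $a\Delta_x=L'_x\sigma'$. This proves (8).

Suppose next that $S=\operatorname{supp}\sigma$ has dimension two. All the operators involved leave $S$ invariant, and we restrict them to $S$. By (5), the Hermitian matrix $\sigma'^{-1/2}\Delta_x\sigma'^{-1/2}$ commutes with each $\sigma'^{-1/2}R_k\sigma'^{-1/2}$.

Three distinct points of the Bloch sphere are affinely independent. The restrictions of $R_1,R_2,R_3$ are therefore affinely independent. They have the same positive trace, so they are linearly independent. A nonscalar Hermitian $2\times2$ matrix has a two-dimensional commutant. Hence $\Delta_x$ is a multiple of $\sigma'|_S$, and taking traces gives $\Delta_x=0$. Again (8) holds.

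This proves necessity in (i), because $m\le2$ means that all states are mixtures of two fixed pure states.

### C.2 Necessity in (ii)

Let $\xi$ be BS-optimal and exact, with $m\ge3$. By (8), $\Delta_x$ commutes with $\sigma$, and $L'_x\psi_k=s'\psi_k$ for some real $s'$. Together with Lemma 3(i), this gives

$$
\Delta_x\psi_k=s_{xk}\,\sigma\psi_k,\qquad a\Delta_x\psi_k=s'(a\sigma+b\mathbb I)\psi_k . \tag{9}
$$

If $s_{xk}=0$, then $\Delta_x\psi_k=0$. Otherwise $\Delta_x\psi_k\ne0$, so $s'\ne0$, and

$$
a(s_{xk}-s')\sigma\psi_k=s'b\,\psi_k\ne0 .
$$

Then $\psi_k$ is an eigenvector of $\sigma$, and by (9) also of $\Delta_x$. In both cases $[\Delta_x,P_k]=0$.

### C.3 Sufficiency

The case $m\le2$ is Lemma 3(iii). Let $\xi$ be BS-optimal with $[\Delta_x,P_k]=0$ for all $x,k$. Then $[\Delta_x,\sigma]=0$, and the first equation in (9) holds.

Let $\mathcal N=\bigcap_x\ker\Delta_x$. Call $k$ *informative* if $s_{xk}\ne0$ for some $x$. The other atoms lie in $\mathcal N$. An informative $\psi_k$ is an eigenvector of some $\Delta_x$ with nonzero eigenvalue. Hence it lies in $\mathcal N^\perp$, and $\sigma\psi_k=\omega_k\psi_k$ for some $\omega_k>0$.

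Let $\Pi$ be the projector onto $\mathcal N^\perp\subseteq\operatorname{supp}\sigma$. Multiplying $\sigma\Pi=\sum_{k\text{ informative}}\pi_kP_k$ by $\sigma^{-1}$ gives

$$
\Pi=\sum_{k\text{ informative}}\frac{\pi_k}{\omega_k}P_k .
$$

The following rule is therefore a refinement of $\mathcal D_a$:

- keep the current atom with probability $a$;
- output each informative $P_k$ with probability $b\pi_k/\omega_k$;
- output each vector of a fixed orthonormal basis of $\mathcal N$ with probability $b$.

Given $X=x$, an informative atom has output probability $aq(k|x)+b\pi_k/\omega_k$. Its likelihood ratio minus one is $as_{xk}\omega_k/(a\omega_k+b)$, which is the eigenvalue of $L'_x$ on $\psi_k$. Every output atom in $\mathcal N$ has probability independent of $x$ and is annihilated by $L'_x$. By Lemma 3(i), the output is BS-optimal, so $G_\xi(a)=0$. This completes (ii).

For sufficiency in (i), mixtures of two pure states have a trajectory with $m\le2$. Commuting states have a trajectory in a common eigenbasis, which is BS-optimal and satisfies the condition in (ii). ∎

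## Appendix D. Exact channels

We prove Theorem 7, using the following published result.

**Theorem (Choi, Jafarian and Radjavi, 1987).** Let $d\ge3$, and let $\Psi$ be a real-linear map of the Hermitian $d\times d$ matrices to themselves that sends commuting pairs to commuting pairs. Then either the range of $\Psi$ is commutative, or

$$
\Psi(Z)=c\,UZ^\sharp U^\dagger+f(Z)\,\mathbb I. \tag{10}
$$

Here $c$ is real, $U$ is unitary, $f$ is a real-linear functional, and $Z\mapsto Z^\sharp$ is either the identity or transposition.

### D.1 Unitary and simplicial channels

A unitary channel preserves both $J$ and $B$. A simplicial channel has the refinement that outputs $\phi_j$ with probability $\operatorname{Tr}(F_jP_k)$. Its output is BS-optimal by Lemma 3(ii). This proves (i).

### D.2 An analytic alternative

Fix the prior $(p,1-p)$. Let $\mathcal M$ be the set of binary trajectories with $d$ linearly independent atom vectors and all $q(k|x)>0$. Since $GL_d(\mathbb C)$ is connected, $\mathcal M$ is a connected real-analytic manifold. Its dimension is $d(2d-2)+2(d-1)=2(d^2-1)$, which is also the dimension of the set of pairs of states.

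Almost every pair is faithful and has $\Delta_0\sigma^{-1}$ with simple spectrum, since the discriminant is a rational function that is not identically zero. Such a pair has a BS-optimal trajectory in $\mathcal M$ by Appendix A.2. By Lemma 3(i), every BS-optimal trajectory uses only the $d$ eigendirections of $\Delta_0\sigma^{-1}$. Their projectors are linearly independent, so this trajectory is unique.

For faithful $\sigma$, the support of $\Phi(\sigma)$ equals that of $\Phi(\mathbb I)$. Condition (5) is therefore a system of real-analytic equations on $\mathcal M$. Its solution set is either null or all of $\mathcal M$.

If the solution set is null, so is its image under the smooth map $\xi\mapsto(\rho_0,\rho_1)$, because the dimensions agree. Proposition 4 then gives the conclusion of (ii). It remains to show that if (5) holds on all of $\mathcal M$, then $\Phi$ is unitary or simplicial.

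### D.3 Reduction to a commutativity preserver

Fix any basis $\{\psi_k\}$ of unit vectors and a positive probability vector $\pi$. For small real $z$ with $\sum_iz_i=0$, the laws $q(\cdot|0)=\pi+(1-p)z$ and $q(\cdot|1)=\pi-pz$ define a point of $\mathcal M$. By (5), the matrix

$$
\Phi\Big(\sum_iz_iP_i\Big)\Phi(\sigma)^{-1}\Phi(P_k)
$$

is Hermitian. It is also Hermitian for $z=\pi$, and hence by linearity for every real $z$. Consequently,

$$
\text{the matrices }\ \Phi(\sigma)^{-1/2}\Phi(P_k)\Phi(\sigma)^{-1/2},\quad k=1,\dots,d,\ \text{ commute.} \tag{11}
$$

Define $\Psi(Z)=\Phi(\mathbb I)^{-1/2}\Phi(Z)\Phi(\mathbb I)^{-1/2}$. Taking orthonormal bases and uniform $\pi$ in (11) shows that $\Psi$ preserves commutativity.

If the range of $\Psi$ is commutative, choose a common orthonormal eigenbasis $\{e_j\}$ of it in $\operatorname{supp}\Phi(\mathbb I)$. Then

$$
\Phi(Z)=\sum_j\langle e_j|\Psi(Z)|e_j\rangle\;\Phi(\mathbb I)^{1/2}|e_j\rangle\langle e_j|\Phi(\mathbb I)^{1/2}.
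$$

The coefficient functionals are positive, and the vectors $\Phi(\mathbb I)^{1/2}e_j$ are linearly independent. After normalizing these vectors, trace preservation shows that $\Phi$ is simplicial.

Otherwise (10) holds with $c\ne0$. The range of $\Psi$ then has dimension at least $d^2-1>(d-1)^2$. It is supported on $\operatorname{supp}\Phi(\mathbb I)$, so $\Phi(\mathbb I)$ is invertible.

### D.4 Excluding the scalar term

Suppose $f\ne0$. Then $f(P)\ne0$ on a dense open set of pure states. Choose a nonorthogonal basis $\{\psi_k\}$ with all $f_k:=f(P_k)\ne0$.

By (11), a single invertible congruence diagonalizes all the $\Phi(P_k)$. This property survives congruences and transposition. Hence (10) yields an invertible $M$ and real diagonal matrices $D_k$ with

$$
cP_k+f_k\mathbb I=MD_kM^\dagger\qquad(k=1,\dots,d). \tag{12}
$$

For $k\ne l$, the matrix

$$
c\Big(\frac{P_k}{f_k}-\frac{P_l}{f_l}\Big)=M\Big(\frac{D_k}{f_k}-\frac{D_l}{f_l}\Big)M^\dagger
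$$

has range $\operatorname{span}\{\psi_k,\psi_l\}$. This plane is therefore spanned by columns of $M$. Since $d\ge3$, we can intersect the planes for two different values of $l$. It follows that each $\psi_k$ is proportional to a column of $M$.

Thus $M^{-1}P_k(M^\dagger)^{-1}$ is diagonal. By (12), so is $(M^\dagger M)^{-1}$. The columns of $M$, and hence the vectors $\psi_k$, are orthogonal. This contradicts the choice of basis.

Therefore $f=0$, and $\Psi(\mathbb I)=\mathbb I$ gives $c=1$. So $\Phi(Z)=WZ^\sharp W^\dagger$ with $W=\Phi(\mathbb I)^{1/2}U$. Trace preservation makes $W$ unitary, and complete positivity excludes transposition. ∎

## Appendix E. Matching upper bounds

### E.1 A refinement with random phases

For a binary trajectory, write $\sigma'=\mathcal D_a(\sigma)$ and

$$
A=a\,\sigma'^{-1/2}(\rho_0-\rho_1)\sigma'^{-1/2},\qquad N_k=\sigma'^{-1/2}R_k\sigma'^{-1/2}.
$$

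**Lemma 12 (Nearly diagonal branches).** Fix $d$, the prior $(p,1-p)$, and $\gamma>0$. There are constants $\varepsilon_0,C>0$ with the following property. Suppose that $b\ge\gamma$ and $0<\varepsilon\le\varepsilon_0$. Suppose also that, in some orthonormal eigenbasis $\{e_j\}$ of $A$, all off-diagonal entries of all $N_k$ have modulus at most $\varepsilon$. Then

$$
G_\xi(a)\le C\varepsilon^2\|A\|_\infty^2 .
$$

*Proof.* All implied constants depend only on $d,p,\gamma$. Since $R_k$ and $\sigma'$ lie between $\gamma\mathbb I$ and $\mathbb I$, we have $\gamma\mathbb I\le N_k\le\gamma^{-1}\mathbb I$.

Set $\theta=2d\varepsilon/\gamma$, which we may assume is at most $1/2$, and $\beta=(1+(d-1)\theta^2)^{-1}$. Let $z$ be uniform on $\{\pm1,\pm i\}^d$. For Hermitian $N$ with entries $N_{lj}=\langle e_l|N|e_j\rangle$, define

$$
v_{j,z}=e_j+\theta\sum_{l\ne j}z_le_l,\qquad
\alpha_j(N)=\frac{N_{jj}-\theta^2\beta\operatorname{Tr}N}{1-\theta^2},\qquad
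f_N(j,z)=\alpha_j(N)+\frac1\theta\operatorname{Re}\sum_{l\ne j}\bar z_lN_{lj}.
$$

We claim that

$$
\sum_j\mathbb E_z\big[f_N(j,z)\,|v_{j,z}\rangle\langle v_{j,z}|\big]=N. \tag{13}
$$

Indeed, $\mathbb E_z|v_{j,z}\rangle\langle v_{j,z}|=(1-\theta^2)|e_j\rangle\langle e_j|+\theta^2\mathbb I$ and $\sum_j\alpha_j(N)=\beta\operatorname{Tr}N$. So the terms $\alpha_j(N)$ produce the diagonal part of $N$. For the remaining terms, odd moments of $z$ vanish and $\mathbb Ez_l^2=0$. For each $j$ they contribute

$$
\frac12\sum_{l\ne j}\big(N_{lj}|e_l\rangle\langle e_j|+N_{jl}|e_j\rangle\langle e_l|\big),
$$

and these contributions sum to the off-diagonal part of $N$.

For small $\varepsilon_0$ we have $\alpha_j(N_k)\ge3\gamma/4$. The second term of $f_{N_k}$ has modulus at most $\gamma/2$, so $f_{N_k}>0$. On branch $k$, draw $(j,z)$ with probability

$$
4^{-d}f_{N_k}(j,z)\,\langle v_{j,z}|\sigma'|v_{j,z}\rangle,
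$$

and output the pure state along $\sigma'^{1/2}v_{j,z}$. By (13), these probabilities sum to one and the barycenter is $R_k$. The information in the output state is at most that in $(j,z)$.

The map $N\mapsto f_N$ is linear, and

$$
\sum_k\pi_kN_k=\mathbb I,\qquad\sum_kq(k|0)N_k=\mathbb I+(1-p)A,\qquad\sum_kq(k|1)N_k=\mathbb I-pA .
$$

Moreover, $f_{\mathbb I}=\beta$ and $f_A=\alpha_j(A)$ do not depend on $z$, because $\mathbb I$ and $A$ are diagonal. Put $h(r)=r\log r$ and

$$
g(t)=p\,h(1+(1-p)t)+(1-p)\,h(1-pt).
$$

With $t_j=A_{jj}$ and $w_j=\langle e_j|\sigma'|e_j\rangle$, we obtain

$$
B(\mathcal E_a)=\sum_jw_j\,g(t_j),\qquad V_\xi(a)\le\sum_j\tilde w_j\,g(\tilde t_j),
$$

where

$$
\tilde w_j=\beta\big((1-\theta^2)w_j+\theta^2\big)=w_j+O(\theta^2),\qquad
\tilde t_j=\frac{\alpha_j(A)}\beta=t_j+O(\theta^2\|A\|_\infty).
$$

At $t=t_j$, each argument of $h$ is an average of the numbers $(N_k)_{jj}$. At $t=\tilde t_j$, it is an average of the numbers $\alpha_j(N_k)/\beta$. Hence $0$, $t_j$ and $\tilde t_j$ all lie in the interval where both arguments are at least $3\gamma/4$.

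On that interval $g''=O(1)$. Also $g(0)=g'(0)=0$, so $g(t)=O(t^2)$ and $g'(t)=O(|t|)$ there. The two sums therefore differ by $O(\theta^2\|A\|_\infty^2)$. ∎

### E.2 Proof of Theorem 8

All the lower bounds follow from Theorem 5 and (6).

*Dependence on $a$.* For $a\le1/2$ we have $b\ge1/(2d)$, $\|A\|_\infty=O(a)$, and

$$
N_k=\mathbb I+a\,\sigma'^{-1/2}(P_k-\sigma)\sigma'^{-1/2}=\mathbb I+O(a).
$$

Lemma 12 gives $G_\xi(a)=O(a^4)$ as $a\to0$.

Data processing gives $V_\xi(a)\le J=B(\mathcal E_1)$. For faithful states, $a\mapsto B(\mathcal E_a)$ is smooth on $[0,1]$, so $G_\xi(a)=O(1-a)$ on the whole interval. The two estimates together prove (i).

*Dependence on $\eta$.* Take $\chi_0=e_1$ and $\chi_1=\eta e_1+\sqrt{1-\eta^2}\,e_2$. At $\eta=0$, the restrictions to $S$ of $\Delta_0\sigma^{-1}$ and $A$ are diagonal, each with one positive and one negative eigenvalue. Their eigenprojectors in $S$ therefore move by $O(\eta)$. By Lemma 3(i), this applies in particular to the two atoms in $S$.

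The matrix $A$ vanishes on $S^\perp$, so we may complete its eigenbasis with the remaining atoms. In this basis, every $N_k$ has off-diagonal entries $O(\eta)$. Lemma 12 gives $G_\xi(a)=O(\eta^2)$.

*Dependence on $\lambda$.* Write $\rho_x=(1-\kappa)\rho_x^S+\kappa\tau$. Here $\rho_x^S$ is a state on $S$, $\tau$ is maximally mixed on $S^\perp$, and $\kappa=(d-2)(1-\lambda)/d$. Use the refinement of Lemma 3(iii) on the two atoms in $S$, and any refinement on the others.

Let $E$ be the indicator that the current atom lies in $S$. Then $E$ is independent of $X$, and given $E=0$ the record is independent of $X$. Hence

$$
V_\xi(a)\le I(X{:}K'\mid E)=(1-\kappa)\,B\big(\{p_x,\mathcal D_a(\rho_x^S)\}\big).
$$

The function $B$ is smooth, and hence Lipschitz, on the compact convex set of pairs of states bounded below by $b\mathbb I$. Since $\rho_x^S-\rho_x=O(\kappa)$, we get $G_\xi(a)=O(1-\lambda)$. ∎

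## Appendix F. Maximal separation and scheduling

### F.1 Proof of Theorem 9

We first choose atoms that determine the label although the density operators are almost equal. Index the labels by $x=0,\dots,n-1$. For small $\theta>0$, consider the $2n-1$ distinct pure states

$$
\varphi_j=\cos(j\theta)\,e_1+\sin(j\theta)\,e_2,\qquad|j|\le n-1 .
$$

Label $0$ prepares $\varphi_0$. Label $x\ge1$ prepares $\varphi_x$ or $\varphi_{-x}$ with equal probability. Then $J=H(X)$, and

$$
\rho_x=\operatorname{diag}\big(\cos^2(x\theta),\sin^2(x\theta),0,\dots,0\big).
$$

These states commute, so $B(\mathcal E_a)$ is a classical mutual information. It is at most $B(\mathcal E)$, which tends to zero with $\theta$. Fix $\theta$ so that $B(\mathcal E_a)\le\varepsilon/2$ for all $a$.

Add $d-2n+1$ further distinct atoms, temporarily with weight zero. Choose $r>0$ so that the $d$ projectors have pairwise Hilbert–Schmidt distances greater than $2r$.

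Next we fix the noise level. Consider any trajectory with $d$ atoms separated by more than $2r$, and any refinement of $\mathcal D_a$. On branch $k$,

$$
\int\|Q-P_k\|_2^2\,\nu_k(\mathrm dQ)=2\big(1-\operatorname{Tr}[R_kP_k]\big)\le2(1-a).
$$

By Markov's inequality, the atom nearest to $K'$ is $P_K$ except with probability at most $\delta=2(1-a)/r^2$. For $\delta\le1/2$, Fano's inequality gives

$$
I(X{:}K')\ge J-H(K|K')\ge J-h_2(\delta)-\delta\log d,
$$

where $h_2$ is the binary entropy. Fix $0<a_0<1$ so that $V_\xi(a)\ge J-\varepsilon/2$ for all $a\ge a_0$ and all such trajectories.

Finally, perturb the atoms and the weights so that

- the $d$ atom vectors are linearly independent;
- every $q(k|x)$ is positive;
- the numbers $s_{0k}$ are distinct.

These conditions hold on a dense set. The perturbed states are faithful, and the trajectory is BS-optimal by Lemma 3(ii). It is the unique such trajectory, by the argument of Appendix D.2, because $\Delta_0\sigma^{-1}$ has simple spectrum.

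For a small enough perturbation, the separation still exceeds $2r$ and $J\ge H(X)-\varepsilon/2$. This gives the bound on $V_\xi$. For $a\le a_0$, the average state is at least $(1-a_0)\mathbb I/d$. So $B(\mathcal E_a)$ is continuous in the ensemble, uniformly in $a\le a_0$, and it remains at most $\varepsilon$. ∎

### F.2 Proof of Corollary 10

The composition of the first $t$ refinements has barycenter $\mathcal D_{\lambda_t}(P_k)$ on the initial branch $k$. It is therefore a refinement of $\mathcal D_{\lambda_t}$, and

$$
J_t\ge V_\xi(\lambda_t). \tag{14}
$$

(i) The function $B(\mathcal E_a)$ is continuous on $[0,1]$, with endpoint values $0$ and $J_0>0$. The set where it lies in $[J_0/2,2J_0/3]$ is thus a compact subset of $(0,1)$. On this set, Theorem 5 gives $G_\xi(a)\ge\delta J_0$ for some $\delta>0$ independent of $T$.

For $t=\lfloor T/2\rfloor$, the retention $\lambda_t$ belongs to this set. By (14),

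$$
\sum_{j>t}c_j=J_t\ge\frac{T-t}{T}J_0+\delta J_0 .
$$

One of these $T-t$ burdens is therefore at least $(1+\delta)J_0/T$.

(ii) Apply Theorem 9 with two equiprobable labels, $d=3$, and a tolerance $\varepsilon'>0$ satisfying $\varepsilon'\le\varepsilon\log2$ and $\varepsilon'<(\log2-\varepsilon')/T$. Then $\log2-\varepsilon'\le J_0\le\log2$.

Since $B(\mathcal E_{\lambda_{T-1}})=J_0/T>\varepsilon'$, we must have $\lambda_{T-1}>a_0$. By (14),

$$
c_T=J_{T-1}\ge\log2-\varepsilon'\ge(1-\varepsilon)J_0 . \qquad∎
$$
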